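# The price of CARE: remainders for aggregating a regularisation path with external survival models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CARE procedure of Underwood et al. (2025) upgrades $m$ external survival models by mixing them with one member of a path of kernel Cox estimators. Up to a constant factor, its squared $L_2$-error is known to be at most that of the best such mixture plus $(m+\log n)/n$. Under the same conditions, we show that $\log n$ can be replaced by $\log\log n$, and that mixing with the whole path costs $(m+\log^2 n)/n$. No estimator can improve either remainder, even with a leading constant of order $o(n^{1/6})$. These lower bounds hold for infinite-rank kernels without large spectral gaps, sufficiently fine grids and moderate $m\ge1$. By contrast, under two further mild conditions on the kernel, selecting a single model costs only $\log(m+2)/n$. Finally, for the first-order Sobolev kernel with uniform covariates and suitable fine grids, we find an exact constant: when its external model is the true relative risk function, CARE has excess risk $\{1+o_P(1)\}(\log\log n)/n$.

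## 1 Introduction

When a new cohort becomes available, an established risk model can be retained, replaced, or blended with a model fitted to the new data. Underwood et al. (2025) study the third option for censored survival times. Their procedure, CARE, fits a penalised partial likelihood estimator in a reproducing kernel Hilbert space (RKHS) for each regularisation parameter $\gamma$ in a grid. A validation sample of size $n$ then chooses $\gamma$, together with convex weights $\theta$ on $m$ external models. Their oracle inequalities have squared remainder $(\log n)/n$ for choosing $\gamma$ alone, and $(m+\log n)/n$ for choosing $(\gamma,\theta)$. The remainder is the dominant term when the external models are very accurate. Their minimax lower bound concerns estimation without external models, so it leaves open how small the remainder can be.

We determine the optimal order of this remainder. After recalling the framework in Section 2, we describe in Section 3 three ways of combining a regularisation path with external models. Under the conditions of Section 4, their optimal squared remainders have the following orders.

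| Benchmark | $n\times$ squared remainder |
|---|---|
| Selection: the best single model | $\log(m+1)$, for $m\ge2$ |
| CARE: the best mixture using one value of $\gamma$ | $m+\log\log n$ |
| Stacking: the best mixture using all values of $\gamma$ | $m+\log^2n$ |

Theorem 1 gives the upper bounds, none of which involves the number of grid points. For CARE and stacking it needs only the original assumptions, while selection needs two more on the kernel. Theorem 2 gives lower bounds for arbitrary estimators, assuming an infinite-rank kernel with no large spectral gaps, fine grids and moderate $m$. Thus tuning $\gamma$ costs $O(1/n)$, and so does weighting one external model, but doing both incurs an unavoidable factor $\log\log n$. Theorem 3 shows that for CARE this is more than a worst-case effect. In a Sobolev example with a perfect external model, it occurs for every true function in the RKHS, and we compute its constant.

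The theory of optimal aggregation (Tsybakov, 2003) obtains lower bounds by choosing an unfavourable dictionary; Peng (2026) extends it to affine estimators. Here only the external models are at our disposal, and one of them suffices. The rest of the dictionary is generated from the training data by a prescribed kernel. For a dense grid, general convex aggregation bounds give squared remainders no smaller than $n^{-1/2}$.

Work on tuning is closer to ours. Feng and Simon (2020) obtain $\log n$ remainders from Lipschitz dependence on the tuning parameter, as do Underwood et al. (2025). Building on Kneip (1994), Bellec and Yang (2020) show that ordered linear smoothers can be tuned at cost $O(1/n)$ in the Gaussian mean model, with leading constant one. Our selection bound is an analogue for a nonlinear estimator, with a larger leading constant, and it adapts their binning argument. These results do not address mixtures of a path with an external model.

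The iterated logarithm arises because $\gamma$ is unidentified when all the weight is on the external model. This mechanism is familiar from likelihood ratio tests for mixtures (Hartigan, 1985; Liu and Shao, 2004). Our upper bounds for mixtures rest on analyticity of the path, which we derive from a complex form of self-concordance (Bach, 2010). Polynomial approximation of solution paths has been used for computation (Dong et al., 2025), and the algebraic structure of least squares paths for generalisation bounds (Balcan et al., 2022). The order $\log^2n$ reflects the numerical rank of Cauchy matrices (Beckermann and Townsend, 2017). All proofs are in the appendix.

## 2 Set-up and preliminary results

We work in the framework of Underwood et al. (2025), henceforth [U], and use the numbering of its September 2026 version.

### 2.1 Notation

The covariate distribution is $P_X$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P_X)$. Covering numbers are written $\mathcal N(\epsilon,\mathcal G,\|\cdot\|)$, and $D$ denotes Gateaux differentiation. We take $n\ge16$.

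### 2.2 Data and partial likelihood functions

We observe $2n$ independent copies $(X_i,T_i,I_i)$ of $(X,\,T_{\rm S}\wedge T_{\rm C},\,\mathbb 1\{T_{\rm C}<T_{\rm S}\})$, where $T_{\rm S}$ and $T_{\rm C}$ are independent given $X$. On $[0,1]$, the conditional hazard of $T_{\rm S}$ is $\lambda_0(t)e^{f_0(x)}$, with $P_X(f_0)=0$. Put $q(x,t)=\mathbb P(T_1\ge t\mid X_1=x)$. Both $\Lambda=\int_0^1\lambda_0$ and $q_1=\inf_xq(x,1)$ are assumed positive.

Let $R_i(t)=\mathbb 1\{T_i\ge t\}$, $N_i(t)=\mathbb 1\{T_i\le t,I_i=0\}$, $S_n(f,t)=n^{-1}\sum_{i\le n}R_i(t)e^{f(X_i)}$ and $S=\mathbb ES_n$. The training loss and its population version are
$$
\ell_n(f)=\frac1n\sum_{i\le n}N_i(1)\{\log S_n(f,T_i)-f(X_i)\},\qquad \ell_\star(f)=\mathbb E\big[N_1(1)\{\log S(f,T_1)-f(X_1)\}\big].
$$
The validation loss $\tilde\ell_n$ is formed in the same way from the last $n$ observations. Write $P_n$ for the empirical distribution of $X_1,\dots,X_n$, and set
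$$
\zeta_n=D\ell_n(f_0),\qquad A_n=D^2\ell_n(f_0),\qquad A=D^2\ell_\star(f_0).
$$

Each $\ell\in\{\ell_n,\tilde\ell_n,\ell_\star\}$ is convex, unchanged by adding constants to $f$, and $2$-Lipschitz in supremum norm. Moreover, $D^2\ell(f)(u,u)$ is an integral of variances of $u$ under risk-set distributions tilted by $e^f$. Replacing $f$ by $f'$ changes their densities by a factor of at most $e^{2\|f'-f\|_\infty}$, so
$$
e^{-2\|f'-f\|_\infty}D^2\ell(f)\preceq D^2\ell(f')\preceq e^{2\|f'-f\|_\infty}D^2\ell(f).\tag{1}
$$
Integrating along a segment gives, for $\|g\|_\infty\le1$,
$$
|D\ell_n(f_0+g)(u)-\zeta_n(u)-A_n(g,u)|\le7\|g\|_\infty A_n(g,g)^{1/2}A_n(u,u)^{1/2}.\tag{2}
$$

### 2.3 Reproducing kernel Hilbert spaces

Let $k$ satisfy the Mercer conditions of [U, Appendix B], with $K=\sup_xk(x,x)<\infty$, eigenvalues $\nu_1\ge\nu_2\ge\cdots>0$ and orthonormal eigenfunctions $e_r$. Its RKHS $\mathcal H$ is assumed to contain $f_0$ and the constant function $1$. For $\gamma>0$, define $\|f\|_\gamma^2=\|f\|^2+\gamma\|f\|_{\mathcal H}^2$ and
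$$
H_{2,\gamma}=\sum_r\frac{\nu_r}{\nu_r+\gamma},\qquad H_{\infty,\gamma}=\sup_x\sum_r\frac{\nu_re_r(x)^2}{\nu_r+\gamma},\qquad d_\gamma=\#\{r:\nu_r\ge\gamma\}.
$$
Then $d_\gamma/2\le H_{2,\gamma}\le H_{\infty,\gamma}\le K/\gamma$. Both $H_{2,\gamma}$ and $H_{\infty,\gamma}$ decrease in $\gamma$, while $\gamma H_{\infty,\gamma}$ increases. The norm of a linear or bilinear form relative to $\|\cdot\|_\gamma$ is written $\|\cdot\|_{\gamma,\rm op}$; it decreases in $\gamma$.

### 2.4 Known bounds

Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on bounds for $\|f_0\|_{\mathcal H}$, $\|1\|_{\mathcal H}$, $K$, $\Lambda$, $1/\Lambda$, $1/q_1$ and the quantities $M,\xi$ of Section 3.

By [U, Lemmas 2, 16 and 17], we have $D\ell_\star(f_0)=0$ and
$$
\|u\|_\infty^2\le K\|u\|_{\mathcal H}^2\wedge H_{\infty,\gamma}\|u\|_\gamma^2\qquad(u\in\mathcal H),\tag{3}
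$$
$$
c\|u-P_X(u)\|^2\le D^2\ell_\star(f)(u,u)\le C\|u\|^2\qquad(f,u\text{ bounded}).\tag{4}
$$
Fix $\gamma>0$, $t\ge1$ and bounded $f,f'$. By [U, Propositions 23 and 24, Lemmas 29 and 34], each of the following holds with probability at least $1-e^{-t^2}$:
$$
\|\zeta_n\|_{\gamma,\rm op}\le C\big\{(H_{2,\gamma}^{1/2}+t)/\sqrt n+t^2H_{\infty,\gamma}^{1/2}/n\big\},\tag{5}
$$
$$
\|A_n-A\|_{\gamma,\rm op}\le CtH_{\infty,\gamma}/\sqrt n,\qquad\|P_n-P_X\|_{\gamma,\rm op}\le4t(H_{\infty,\gamma}/n)^{1/2},\tag{6}
$$
$$
|(\ell_n-\ell_\star)(f)-(\ell_n-\ell_\star)(f')|\le C\big\{t\|f-f'\|/\sqrt n+t^2\|f-f'\|_\infty/n\big\}.\tag{7}
$$
In (4) and (7), the constants also depend on a bound for the supremum norms of $f$ and $f'$.

We also use the chaining bound of Dirksen (2015, Theorem 3.5). Suppose that each increment of a separable process on $\mathcal T$ is at most $t\rho_2+t^2\rho_1$ with probability at least $1-2e^{-t^2}$, for all $t\ge1$ and pseudometrics $\rho_1,\rho_2$. Then, with probability at least $1-e^{-t^2}$, its oscillation is at most a universal multiple of
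$$
\int_0^\infty\big\{\sqrt{\log\mathcal N(\epsilon,\mathcal T,\rho_2)}+\log\mathcal N(\epsilon,\mathcal T,\rho_1)\big\}\,d\epsilon+t\operatorname{diam}_{\rho_2}\mathcal T+t^2\operatorname{diam}_{\rho_1}\mathcal T.\tag{8}
$$

## 3 Methodology

### 3.1 Kernel estimator

Let $\mathcal H_n=\{f\in\mathcal H:P_n(f)=0\}$. The kernel estimator $\hat f_\gamma$ is the unique minimiser over $\mathcal H_n$ of $\ell_{n,\gamma}(f)=\ell_n(f)+\gamma\|f\|_{\mathcal H}^2$, and $g_\gamma=\hat f_\gamma-f_0$ is its error. The grid $\Gamma$ is a finite subset of $[n^{-\xi},n^\xi]$ for some $\xi\ge1$, with smallest and largest points $\gamma^-$ and $\gamma^+$.

### 3.2 Three forms of aggregation

The external models $F_1,\dots,F_m$ are independent of the data, so we treat them as fixed. We assume $\|F_j\|_\infty\le M$ and put $\tilde F_j=F_j-P_n(F_j)$. Given a non-empty finite subset $\Theta$ of $\Delta_m=\{\theta\in[0,1]^m:\sum_j\theta_j\le1\}$, define
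$$
\begin{aligned}
\mathcal G_{\rm sel}&=\{\hat f_\gamma:\gamma\in\Gamma\}\cup\{\tilde F_1,\dots,\tilde F_m\},&\Psi_{\rm sel}&=\log(m+1),\\
\mathcal G_{\rm care}&=\Big\{\Big(1-\sum_j\theta_j\Big)\hat f_\gamma+\sum_j\theta_j\tilde F_j:\gamma\in\Gamma,\ \theta\in\Theta\Big\},&\Psi_{\rm care}&=m+\log\log n,\\
\mathcal G_{\rm stack}&=\operatorname{conv}(\mathcal G_{\rm sel}),&\Psi_{\rm stack}&=m+\log^2n.
\end{aligned}
$$
For $\bullet\in\{\rm sel,care,stack\}$, let $\check f_\bullet$ minimise $\tilde\ell_n$ over $\mathcal G_\bullet$. Then $\check f_{\rm care}$ is the CARE estimator, and $\check f_{\rm stack}$ is a form of stacking (Breiman, 1996). When $m=0$, $\check f_{\rm sel}$ is the tuned kernel estimator of [U].

## 4 Theoretical analysis

### 4.1 Oracle inequalities

The hypotheses of [U, Theorems 9 and 10] can be written as
$$
s\ge1,\qquad\gamma^+H_{\infty,\gamma^+}\le1/C_0,\qquad\big(s\vee\sqrt{\log n}\big)H_{\infty,\gamma^-}\le\sqrt n/C_0.\tag{G}
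$$

**Theorem 1 (Upper bounds).** *There is a constant $C_0$ such that, under* (G) *and for $\bullet\in\{\rm care,stack\}$, with probability at least $1-e^{-s^2}$,*
$$
\|\check f_\bullet-f_0\|\le C_0\Big(\min_{f\in\mathcal G_\bullet}\|f-f_0\|+\frac{s+\sqrt{\Psi_\bullet}}{\sqrt n}\Big).\tag{9}
$$
*The same holds for $\bullet=\rm sel$, with $C_0$ depending also on $C_K$, provided that*
$$
H_{2,\gamma}\le C_K(1+d_\gamma)\ \text{ for all }\gamma>0,\qquad H_{\infty,1/n}\le n/\log n.\tag{T}
$$

The first part of (T) follows from finite rank or from condition (i) of [U, Theorem 8]. The second improves the trivial bound $Kn$ by a logarithm. For large $n$, both hold for the polynomial and first-order Sobolev kernels of [U, Examples 5 and 6]. Under (T), the case $m=0$ removes the logarithm from [U, Theorem 9].

For CARE, a union bound yields the term $\log|\Gamma|$, which has order $\log\log n$ on a dyadic grid. Theorem 1 shows that refining the grid indefinitely costs no more. The next result shows that the union bound is already sharp on the dyadic grid.

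### 4.2 Minimax lower bounds

Fix $P_X$ and a kernel of infinite rank, and take $\lambda_0\equiv1$ and $T_{\rm C}\equiv1$. Let $\mathcal B=\{f\in\mathcal H:\|f\|_{\mathcal H}\le1,\ P_X(f)=0\}$ and $\mathcal I_n=[n^{-1/50},n^{-1/100}]$. The three problems require the following conditions.

- **(sel)** $m\ge2$.
- **(care)** $\sup_r\nu_r/\nu_{r+1}<\infty$; $\Gamma$ contains the powers of two in $\mathcal I_n$; and $\Theta\supseteq\Delta_m\cap(n^{-1}\mathbb Z)^m$.
- **(stack)** $\log(\nu_r/\nu_{r+1})=O\{1/\log(1/\nu_r)\}$ as $r\to\infty$; and $\Gamma\supseteq\mathcal I_n\cap n^{-1}\mathbb Z$.

The spectral assumption in (care) is condition (ii) of [U, Theorem 8].

**Theorem 2 (Lower bounds).** *There exist $c>0$ and $n_0$, depending only on $k$ and $P_X$, with the following property. Suppose that $n\ge n_0$, that $1\le m^2\le n\nu_{m+1}$, and that condition $(\bullet)$ holds. Then there are external models bounded by one for which*
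$$
\inf_{\hat f}\sup_{f_0\in\mathcal B}\mathbb P\Big(\|\hat f-f_0\|\ge c\sqrt{\Psi_\bullet/n}\ \text{ and }\ \min_{f\in\mathcal G_\bullet}\|f-f_0\|\le n^{-2/3}\Big)\ge\frac14.
$$
*The infimum is over all estimators based on the $2n$ observations and the external models.*

It follows that no estimator satisfies (9), uniformly and with probability above $3/4$, with a remainder of order $o(\sqrt{\Psi_\bullet/n})$. This remains so if the oracle error is multiplied by any factor $o(n^{1/6})$. In particular, [U, Theorem 10] cannot be extended to the full convex hull with its remainder unchanged.

Consider $k(x,y)=1+x\wedge y$ with uniform covariates on $[0,1]$. The calculations for [U, Example 6] give $(r-1)\pi\le\nu_r^{-1/2}\le(r-\frac12)\pi$ and $H_{\infty,\gamma}\le2+\gamma^{-1/2}$. For large $n$ and fixed $s$, all hypotheses of Theorems 1 and 2 therefore hold together when the grids are fine, $\Gamma\subseteq[n^{-9/10},n^{-1/100}]$ and $2\le m\le cn^{1/4}$. For CARE and stacking, $m=1$ is also covered.

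Infinite rank is necessary for the terms that grow with $n$, since otherwise all candidates lie in a space of dimension $m+O(1)$. Our constructions put small weights on the kernel estimators, so Theorem 2 makes no claim about a fixed coarse grid $\Theta$.

### 4.3 A law of the iterated logarithm

**Theorem 3 (CARE with a perfect external model).** *Let $k(x,y)=1+x\wedge y$ and let $P_X$ be uniform on $[0,1]$. Fix any $f_0$, baseline hazard and censoring law satisfying Section 2, and fix $b\in(0,1/2]$. Suppose that $\Gamma\subseteq[n^{-9/10},n^{-b}]$ contains the powers of two in this interval, that $m=1$ with $F_1=f_0$, and that $\Theta\supseteq\{0,1/n,\dots,1\}$. Then, as $n\to\infty$,*
$$
\frac{n\{\ell_\star(\check f_{\rm care})-\ell_\star(f_0)\}}{\log\log n}\longrightarrow1\quad\text{in probability.}
$$

By (4) and Theorem 1, the $L_2$-error of CARE in this example has exact order $\sqrt{(\log\log n)/n}$. The centred external model has error $O_P(n^{-1/2})$, and so does $\check f_{\rm sel}$. The reason for the difference is that the errors $g_\gamma$ point in order $\log n$ nearly orthogonal directions. Mixing lets CARE take a small step along whichever direction best matches the validation noise.

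## Appendix A. Proofs and technical details

In Sections A.1–A.4 we assume (G) with $C_0$ sufficiently large; other constants do not depend on $C_0$. The parameters $\gamma,\gamma'$ range over the interval $[\gamma^-,\gamma^+]$. "With high probability" means with probability at least $1-Ce^{-s^2}$. The factor $C$ is removed at the end by replacing $s$ with a constant multiple of itself.

Applying (3) to $u=1$ gives $H_{\infty,\gamma}\ge1/2$. Hence $\gamma^+\le1$ and $s\le2\sqrt n/C_0$.

### A.1 Bounds that are uniform along the path

We first make the argument for [U, Theorem 4] uniform in $\gamma$.

**Lemma 4 (Uniform bounds).** *With high probability, the following hold for all $\gamma$.*

*(a) $n\|\zeta_n\|_{\gamma,\rm op}^2\le C(H_{2,\gamma}+s^2)$.*

*(b) $A_n(u,u)\le C\|u\|_\gamma^2$ for $u\in\mathcal H$. Also, $D^2\ell_{n,\gamma}(f)(u,u)\ge c\|u\|_\gamma^2$ for $u\in\mathcal H_n$ and $\|f-f_0\|_\infty\le1$.*

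*(c) $\|g_\gamma\|_\gamma^2\le C\{(H_{2,\gamma}+s^2)/n+\gamma\}$, $\ \|g_\gamma\|_\infty\le1$ and $\ \gamma H_{\infty,\gamma}\|\hat f_\gamma\|_{\mathcal H}^2\le1$.*

*(d) $|P_X(\hat f_\gamma)|\le Cs/\sqrt n$.*

*Proof.* (a) For each $j\ge0$ with $2^j\le2(1\vee H_{2,\gamma^-})$, apply (5) with $t^2=s^2+2^j$ at the smallest $\gamma$, if any, for which $H_{2,\gamma}\le2^j$. By (G), the last term in (5) is at most $Ct/\sqrt n$. A union bound and monotonicity of the operator norm give the claim.

(b) By (6) at $\gamma^-$, both $\|A_n-A\|_{\gamma,\rm op}$ and $\|P_n-P_X\|_{\gamma,\rm op}$ are at most $C/C_0$. With (4), this gives the first claim. It also gives $A_n(u,u)\ge c\|u\|^2-(C/C_0)\|u\|_\gamma^2$ for $u\in\mathcal H_n$. Add the penalty and use (1).

(c) Let $\bar f=f_0-P_n(f_0)$. Then $\|\bar f\|_{\mathcal H}\le C$, and $|P_n(f_0)|\le Cs/\sqrt n$ by Hoeffding's inequality. If $u\in\mathcal H_n$ and $\|u\|_\gamma\le H_{\infty,\gamma}^{-1/2}$, then (3) and (b) yield
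$$
\ell_{n,\gamma}(\bar f+u)-\ell_{n,\gamma}(\bar f)\ge c\|u\|_\gamma^2-(\|\zeta_n\|_{\gamma,\rm op}+C\sqrt\gamma)\|u\|_\gamma.
$$
The right side is positive on a sphere of radius $C(\|\zeta_n\|_{\gamma,\rm op}+\sqrt\gamma)$. By (a) and (G), this radius is below $H_{\infty,\gamma}^{-1/2}$. Convexity places $\hat f_\gamma-\bar f$ inside the sphere, proving the first bound. Thus $H_{\infty,\gamma}\|g_\gamma\|_\gamma^2\le C/C_0$, which implies the other two.

(d) We have $P_X(\hat f_\gamma)=(P_X-P_n)(g_\gamma)-P_n(f_0)$. Since $\sqrt\gamma\|P_n-P_X\|_{\gamma,\rm op}$ increases in $\gamma$, part (c) bounds the modulus of the first term by
$$
C\sqrt{\gamma^+}\,\|P_n-P_X\|_{\gamma^+,\rm op}+C\{(H_{2,\gamma^-}+s^2)/n\}^{1/2}\|P_n-P_X\|_{\gamma^-,\rm op}.
$$
By (6) and (G), this is at most $Cs/\sqrt n$. ∎

### A.2 Analyticity of the path

**Proposition 5 (Power series expansion).** *There is a constant $\rho\in(0,1/2]$ with the following property. On the event of Lemma 4, for every $\gamma$ there are functions $v_j$ with $\|v_j\|_\infty\le2^{-j}$ and*
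$$
\hat f_{\gamma(1+\rho z)}=\hat f_\gamma+\sum_{j\ge1}z^jv_j\qquad(0\le z\le1).
$$

*Proof.* Give $\mathcal H_n$ the inner product $Q=D^2\ell_{n,\gamma}(\hat f_\gamma)$ and complexify it. Extend all forms complex-linearly in each argument, and write $|\cdot|$ for the Hilbert norm. By (3) and Lemma 4(b), $\|h\|_\infty\le\kappa|h|$ with $\kappa=CH_{\infty,\gamma}^{1/2}$. Put $r=1/(24\kappa)$ and, for $|h|<r$, define
$$
\mathcal R(h)(v)=D\ell_n(\hat f_\gamma+h)(v)-D\ell_n(\hat f_\gamma)(v)-D^2\ell_n(\hat f_\gamma)(h,v).
$$

Consider one event time, and let $\pi$ be the distribution on its risk set with weights proportional to $e^{\hat f_\gamma}$. Set $h_0=h-\pi(h)$, $v_0=v-\pi(v)$ and $w=e^{h_0}-1-h_0$. Then $\|h_0\|_\infty\le1/12$ and $|w(x)|\le|h_0(x)|^2$. The contribution of this event to $n\mathcal R(h)(v)$ is
$$
\frac{\pi(v_0e^{h_0})}{\pi(e^{h_0})}-\pi(v_0h_0)=\frac{\pi(v_0w)-\pi(v_0h_0)\pi(w)}{1+\pi(w)}.
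$$
This is holomorphic in $h$, with modulus at most $3\|h\|_\infty\|h_0\|_{L_2(\pi)}\|v_0\|_{L_2(\pi)}$. Summing over events and using Cauchy–Schwarz gives $|\mathcal R(h)(v)|\le3\kappa|h|^2|v|\le r|v|/8$.

For $z\in\mathbb C$, define $\Phi_z(h)$ by
$$
Q(\Phi_z(h),v)=-\mathcal R(h)(v)-2\gamma z\langle\hat f_\gamma+h,v\rangle_{\mathcal H}\quad\text{for all }v.
$$
By Lemma 4(c),
$$
|\Phi_z(h)|\le r/8+|z|\big(\sqrt{2\gamma}\|\hat f_\gamma\|_{\mathcal H}+r\big)\le r/8+C|z|r.
$$
Choose $\rho$ so that this is at most $r/4$ for $|z|<2\rho$. By Cauchy's estimate, $\Phi_z$ is then a contraction of $\{|h|\le r/4\}$ with constant $1/3$. Its iterates from zero are holomorphic in $z$ and converge uniformly. The fixed point $h(z)$ is therefore holomorphic, with $h(0)=0$ and $\|h(z)\|_\infty\le1$.

For real $z$, $h(z)$ is real, and the fixed point equation says that $\hat f_\gamma+h(z)$ is stationary for $\ell_{n,\gamma(1+z)}$ on $\mathcal H_n$. It therefore equals $\hat f_{\gamma(1+z)}$. Cauchy's estimate bounds the $j$th Taylor coefficient of $h$ by $(2\rho)^{-j}$ in supremum norm. ∎

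### A.3 Proof of Theorem 1 for CARE and stacking

The following lemma is a standard localisation argument.

**Lemma 6 (Validation under local entropy bounds).** *Let $p\ge1$, and let $\mathcal G$ be a non-random subset of a finite-dimensional space of bounded measurable functions. Suppose that its members satisfy $\|f-f_0\|_\infty\le C$ and $|P_X(f)|\le\sqrt{p/n}$. Writing $\mathcal G(r)=\{f\in\mathcal G:\|f-f_0\|\le r\}$, suppose also that*
$$
\log\mathcal N(\epsilon r,\mathcal G(r),\|\cdot\|)\vee\log\mathcal N(\epsilon,\mathcal G(r),\|\cdot\|_\infty)\le r\sqrt{np}\,\log(e/\epsilon)
$$
*for all $r\ge\sqrt{p/n}$ and $\epsilon\in(0,1]$. Then, with probability at least $1-Ce^{-p}$, every $\check f\in\mathcal G$ with $\tilde\ell_n(\check f)\le\inf_{\mathcal G}\tilde\ell_n+4/n$ satisfies*
$$
\|\check f-f_0\|\le C\Big(\inf_{f\in\mathcal G}\|f-f_0\|+\sqrt{p/n}\Big).
$$

*Proof.* Let $\delta=\sqrt{p/n}$ and $Z(f)=(\tilde\ell_n-\ell_\star)(f)-(\tilde\ell_n-\ell_\star)(f_0)$. For $j\ge0$, use (7) and (8) on $\mathcal G(2^j\delta)$ with $t^2=2^jp$. They show that $\sup|Z|\le C2^{3j/2}\delta^2$ there, except with probability $2e^{-2^jp}$. By a union bound,
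$$
|Z(f)|\le C\delta^{1/2}(\|f-f_0\|\vee\delta)^{3/2}\quad\text{for all }f\in\mathcal G.
$$
For any $f\in\mathcal G$, (4) gives
$$
c(\|\check f-f_0\|^2-\delta^2)\le\ell_\star(\check f)-\ell_\star(f_0)\le C\|f-f_0\|^2+|Z(f)|+|Z(\check f)|+4/n.
$$
Young's inequality completes the proof. ∎

Now condition on training data for which Lemma 4 holds and
$$
\max_j|P_X(\tilde F_j)|\le C\{s+\sqrt{\log(m+1)}\}/\sqrt n.\tag{10}
$$
By Hoeffding's inequality, (10) holds with high probability.

Cover $[\gamma^-,\gamma^+]$ by $L\le C\log n$ intervals of the form $[\gamma,(1+\rho)\gamma]$. On the $l$th interval, truncate the series of Proposition 5 at degree $J=\lceil\log_2n\rceil$. The resulting polynomial curve $z\mapsto y_l(z)$ is within $1/n$ of the path and is $2$-Lipschitz, both in supremum norm.

Let $\mathcal G$ be the class obtained by replacing each $\hat f_\gamma$ with its approximation in the definition of $\mathcal G_\bullet$. The approximation to $\check f_\bullet$ minimises $\tilde\ell_n$ over $\mathcal G$ to within $4/n$. By Lemma 6 with $p=C(s^2+\Psi_\bullet)$, it suffices to bound both entropies by $C\Psi_\bullet\log(e/\epsilon)$.

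For stacking, $\mathcal G$ lies in a space of dimension at most $m+L(J+1)\le C\Psi_{\rm stack}$. The volumetric bound applies in both norms.

For CARE, Lipschitz dependence on $(z,\theta)$, with the $\ell_1$-distance on $\theta$, gives $\mathcal N(\epsilon,\mathcal G,\|\cdot\|_\infty)\le L(C/\epsilon)^{m+1}$. For the $L_2$ bound, let $W=\operatorname{span}(f_0,\tilde F_1,\dots,\tilde F_m)$, and let $y_l^\perp(z)$ be the projection of $y_l(z)$ onto $W^\perp$. Each $f\in\mathcal G(r)$ can be written as
$$
f-f_0=w+a\,y_l^\perp(z),\qquad w\in W,\quad a\ge0,
$$
where both summands have norm at most $r$.

It remains to count the directions of $y_l^\perp(z)$, which we do by integral geometry, as in Edelman and Kostlan (1995). Suppose that its unit directions at $z_1<\dots<z_N$ are $\epsilon$-separated. Let $G$ be a standard Gaussian vector in the span of the curve. The polynomial $z\mapsto\langle G,y_l^\perp(z)\rangle$ has opposite signs at $z_i$ and $z_{i+1}$ with probability equal to the angle between the two directions divided by $\pi$. This probability is at least $\epsilon/\pi$. As there are at most $J$ sign changes, $N\le1+\pi J/\epsilon$.

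Covering $w$, the direction and the length separately gives
$$
\mathcal N(\epsilon r,\mathcal G(r),\|\cdot\|)\le LJ(C/\epsilon)^{m+3}.
$$
Since $\log(LJ)\le C\log\log n$, the result follows. ∎

### A.4 Proof of Theorem 1 for selection

The training loss plays the role that the ordering plays for linear smoothers.

**Lemma 7 (Ordering of the path).** *On the event of Lemma 4, for $\gamma\le\gamma'$,*
$$
c\|\hat f_{\gamma'}-\hat f_\gamma\|_\gamma^2\le\ell_n(\hat f_{\gamma'})-\ell_n(\hat f_\gamma)\le C\{\|\zeta_n\|_{\gamma,\rm op}^2+A_n(g_{\gamma'},g_{\gamma'})\}.
$$

*Proof.* Let $v=\hat f_{\gamma'}-\hat f_\gamma$. Adding the two optimality inequalities shows that $\|\hat f_{\gamma'}\|_{\mathcal H}\le\|\hat f_\gamma\|_{\mathcal H}$. The middle expression is therefore at least $\ell_{n,\gamma}(\hat f_{\gamma'})-\ell_{n,\gamma}(\hat f_\gamma)$, which is at least $c\|v\|_\gamma^2$ by Lemma 4(b). By convexity, (2) and Lemma 4(b), it is at most
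$$
D\ell_n(\hat f_{\gamma'})(v)\le C\{\|\zeta_n\|_{\gamma,\rm op}+A_n(g_{\gamma'},g_{\gamma'})^{1/2}\}\|v\|_\gamma.
$$
Eliminate $\|v\|_\gamma$ using the lower bound. ∎

We next linearise the score. Define
$$
\mathcal M_i(t)=N_i(t)-\int_0^tR_ie^{f_0(X_i)}\lambda_0,\qquad\bar u(t)=\frac{DS(f_0,t)(u)}{S(f_0,t)},
$$
and let $\bar u_n$ be the analogue of $\bar u$ with $S_n$ in place of $S$. Then
$$
\zeta_n(u)=-\frac1n\sum_{i\le n}\chi_i(u)+\varrho_n(u),
$$
where
$$
\chi_i(u)=\int_0^1\{u(X_i)-\bar u\}\,d\mathcal M_i,\qquad\varrho_n(u)=\frac1n\sum_{i\le n}\int_0^1(\bar u_n-\bar u)\,d\mathcal M_i.
$$
The $\chi_i$ are independent and centred, with $|\chi_i(u)|\le C\|u\|_\infty$. By the martingale isometry, their covariance is $A$.

Let $\Omega=\{S_n(f_0,1)\ge q_1/2\}$. Since $S(f_0,1)\ge q_1$, Hoeffding's inequality gives $\mathbb P(\Omega^c)\le e^{-cn}\le e^{-s^2}$. On $\Omega$, we may insert the predictable indicator $\mathbb 1\{S_n(f_0,t)\ge q_1/2\}$ in $\varrho_n$. Also, $S_n(f_0,t)\{\bar u_n(t)-\bar u(t)\}$ is an average of $n$ independent centred variables, each of variance at most $C\|u\|^2$. The isometry therefore yields
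$$
\mathbb E\{\varrho_n(u)^2\mathbb 1_\Omega\}\le C\|u\|^2/n^2.\tag{11}
$$

**Lemma 8 (Complex fits have large error).** *For $d_0\ge1$, with probability at least $1-Cd_0^{-1/2}-Ce^{-s^2}$, every $\gamma$ with $d_\gamma\ge d_0$ satisfies*
$$
\|g_\gamma\|^2+A_n(g_\gamma,g_\gamma)\ge cd_\gamma/n.
$$

*Proof.* We may assume that $d_0$ is large. Let $d\in[d_0/2,d_{\gamma^-}]$ be a power of two, and put
$$
U_d=\{u\in\operatorname{span}(e_1,\dots,e_d):P_X(u)=0,\ \langle f_0,u\rangle_{\mathcal H}=0\}.
$$
Write $|\cdot|_d$ for the norm of a linear form on $(U_d,\|\cdot\|)$. If $u\in U_d$, $g\in\mathcal H$ and $\gamma\le\nu_d$, then
$$
\|u\|_\gamma^2\le2\|u\|^2,\qquad\gamma|\langle g,u\rangle_{\mathcal H}|\le\|g\|\|u\|.\tag{12}
$$
In particular, $|\chi_i|_d^2\le CH_{\infty,\gamma^-}\le C\sqrt n$.

By (4), the eigenvalues of $A$ on $U_d$ lie in $[c,C]$. Hence $|n^{-1/2}\sum_i\chi_i|_d^2$ has mean at least $c(d-2)$, and variance at most $2\operatorname{tr}\{(A|_{U_d})^2\}+\mathbb E|\chi_1|_d^4/n\le Cd$. Note also that $\mathbb E|P_n|_d^2\le d/n$ and $d\le n$. By (11) and the inequalities of Chebyshev and Markov,
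$$
\sqrt n|\zeta_n|_d\ge c\sqrt d-d^{1/4},\qquad\sqrt n|P_n|_d\le d^{3/4}\tag{13}
$$
on $\Omega$, outside an event of probability $Cd^{-1/2}$. These probabilities sum over $d$ to at most $Cd_0^{-1/2}$.

Given $\gamma$, let $d$ be the largest power of two not exceeding $d_\gamma$, so that $\gamma\le\nu_d\le K/d$. For $u\in U_d$, stationarity in the direction $u-P_n(u)$ reads
$$
D\ell_n(\hat f_\gamma)(u)=-2\gamma\langle g_\gamma,u\rangle_{\mathcal H}+2\gamma P_n(u)\langle\hat f_\gamma,1\rangle_{\mathcal H}.
$$
Lemma 4(c) gives $\gamma\|\hat f_\gamma\|_{\mathcal H}\le\sqrt{2\gamma}\le Cd^{-1/2}$. Using (2), (12) and Lemma 4(b), we obtain
$$
|\zeta_n|_d\le C\{A_n(g_\gamma,g_\gamma)^{1/2}+\|g_\gamma\|+d^{-1/2}|P_n|_d\}.
$$
Comparison with (13) proves the lemma. ∎

We now assume (T) and set $\lambda=n^{-1}\wedge\{\gamma^-/(2H_{\infty,\gamma^-})\}$. Lemma 4(c) gives $\|g_\gamma\|_\lambda^2\le\|g_\gamma\|^2+Cs^2/n$. By (G) and (T),
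$$
H_{\infty,\lambda}\le H_{\infty,1/n}\vee2H_{\infty,\gamma^-}^2\le n/\log n.
$$

We use the dimension-free form of Rudelson's inequality (Oliveira, 2010). For independent copies $Y_i$ of a Hilbert-valued vector with $|Y|^2\le B$ and $\mathbb E(Y\otimes Y)\preceq I$, it implies
$$
\mathbb E\Big\|\frac1n\sum_iY_i\otimes Y_i\Big\|_{\rm op}\le C\Big(1+\frac{B\log n}n\Big).
$$
Take $Y=(\{\nu_r/(\nu_r+\lambda)\}^{1/2}e_r(X))_r$. By Markov's inequality, with high probability $P_n(u^2)\le Ce^{s^2}\|u\|_\lambda^2$ for all $u\in\mathcal H$. On $\Omega$ we also have $A_n(u,u)\le CP_n(u^2)$.

Condition on these events, on (10), and on the events of Lemmas 4 and 8, with $d_0=e^{2s^2}$. For $r\ge n^{-1/2}$, put $x=e^{s^2}+nr^2$. If $\|g_\gamma\|\le r$, we obtain in turn
$$
nA_n(g_\gamma,g_\gamma)\le Cx^2,\qquad d_\gamma\le Cx^2,\qquad n\|\zeta_n\|_{\gamma,\rm op}^2\le Cx^2,
$$
where the last step uses (T).

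By Lemma 7, the values $\ell_n(\hat f_\gamma)$ for these $\gamma$ lie in an interval of length $Cx^2/n$. Divide it into bins of length $c\epsilon^2/n$. By Lemma 7 and (3), the estimators in one bin have $L_2$-diameter at most $\epsilon/\sqrt n$ and supremum diameter at most $\epsilon$. Both entropies of $\mathcal G_{\rm sel}(r)$ in Lemma 6 are therefore at most
$$
\log(m+Cx^2/\epsilon^2)\le C\{s^2+\log(m+1)+r\sqrt n\}\log(e/\epsilon).
$$
Lemma 6 with $p=C\{s^2+\log(m+1)\}$ completes the proof. ∎

### A.5 Proof of Theorem 2

Here constants depend only on $k$ and $P_X$, and $n$ is large. Put $\beta=n^{-1/4}$, $\eta=1/100$ and $a=1-e^{-1}$.

Diagonalise the $L_2$ inner product on $\{f\in\mathcal H:P_X(f)=0\}$. This gives $L_2$-orthonormal functions $\phi_r$ that form an $\mathcal H$-orthogonal basis of that space, with $\|\phi_r\|_{\mathcal H}^2=1/\mu_r$. By interlacing, $\nu_{r+1}\le\mu_r\le\nu_r$. Define the shrinkage operator
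$$
V_\gamma\phi_r=\frac{a\mu_r}{a\mu_r+2\gamma}\,\phi_r.
$$

**Lemma 9 (Linearisation near zero).** *Let $f_0\in\mathcal B$ with $\|f_0\|_{\mathcal H}\le2\beta$, and put $\delta=\sqrt{(\log n)/n}$. With probability at least $1-3/n$,*
$$
\|\hat f_\gamma-V_\gamma f_0\|\le C\delta/\gamma\quad(0<\gamma\le1),\qquad|(P_n-P_X)(u)|\le C\delta\|u\|_{\mathcal H}\quad(u\in\mathcal H).
$$

*Proof.* Apply (5) and (6) with $\gamma=1$ and $t^2=\log n$. Then $\zeta_n$, $A_n-A$ and $P_n-P_X$ have norm $O(\delta)$ relative to $\|\cdot\|_{\mathcal H}$. Since $q(x,t)e^{f_0(x)}=e^{-t}\{1+O(\beta)\}$,
$$
A(v,u)=a\operatorname{Cov}_{P_X}(v,u)+O(\beta)\|v\|_{\mathcal H}\|u\|_{\mathcal H}.
$$
Let $f=V_\gamma f_0-P_n(V_\gamma f_0)$. For $u\in\mathcal H_n$, put $u_0=u-P_X(u)$, so that $\|u-u_0\|_{\mathcal H}\le C\delta\|u\|_{\mathcal H}$. By (2),
$$
D\ell_{n,\gamma}(f)(u)=a\langle V_\gamma f_0-f_0,u_0\rangle+2\gamma\langle V_\gamma f_0,u_0\rangle_{\mathcal H}+O(\delta+\beta^2)\|u\|_{\mathcal H}.
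$$
The first two terms cancel, and $\beta^2\le\delta$. As $\ell_{n,\gamma}$ is $2\gamma$-strongly convex, $\|\hat f_\gamma-f\|_{\mathcal H}\le C\delta/\gamma$. Finally, $|P_n(V_\gamma f_0)|\le C\delta$. ∎

**Lemma 10 (Reduction to testing).** *There is a constant $c_1>0$ with the following property. Suppose that $N\ge2$ members of $\mathcal B$ are $(\epsilon/2)$-separated and lie within $2\epsilon$ of some $h\in\mathcal B$, where $\epsilon\le c_1\sqrt{(\log N)/n}$. Then, under one of them, any given estimator has error at least $\epsilon/4$ with probability at least $1/3$.*

*Proof.* Censoring cannot increase Kullback–Leibler divergence. Comparing exponential laws, the divergence of the data law under $f$ from that under $h$ is therefore at most
$$
2nP_X(e^{h-f}-1-h+f)\le Cn\|f-h\|^2.
$$
This is at most $(\log N)/20$ if $c_1$ is small. Fano's inequality (Gerchinovitz et al., 2020) bounds the average probability of correct identification by $1/20+\log(2-1/N)/\log N<2/3$. ∎

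For $J\ge8$, the Varshamov–Gilbert lemma provides at least $2^{J/8}$ vectors $\omega\in\{\pm1\}^J$ that differ pairwise in at least $J/8$ coordinates. Lemma 10 thus applies to the corresponding functions
$$
h+\epsilon J^{-1/2}\sum_{i=1}^J\omega_i\phi_i,\qquad\epsilon\le c\sqrt{J/n},\tag{14}
$$
provided that they and $h$ lie in $\mathcal B$.

It suffices to prove the theorem separately for each summand of $\Psi_\bullet$. A construction with one external model extends to $m$ models by repetition.

**The terms involving $m$.** For selection, take both the hypotheses and the external models to be $\epsilon\phi_j$ for $j\le m$, with $\epsilon=c\sqrt{(\log m)/n}$.

For CARE and stacking, we may assume $m\ge9$. Take $F_j=cm\phi_j/\sqrt n$ for $j<m$, and $F_m=0$. Give each $F_j$ with $j<m$ weight either $0$ or $\lfloor n/m\rfloor/n$, and give the remaining weight to $F_m$. These mixtures have the form (14), with $J=m-1$ and $\epsilon$ of order $\sqrt{m/n}$.

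In both constructions, $m^2\le n\nu_{m+1}$ gives $\|F_j\|_{\mathcal H}\le c$. For small $c$, the external models are therefore bounded by one and the hypotheses lie in $\mathcal B$. The class $\mathcal G_\bullet$ contains $f_0-P_n(f_0)$. Since $\nu_{m+1}\le K/m$, we have $m\le(Kn)^{1/3}$, and Chebyshev's inequality gives $|P_n(f_0)|\le n^{-2/3}$ with probability $1-o(1)$. Lemma 10 now applies.

**A common construction for the other terms.** We will select $J\le C\log^2n$ of the eigenvalues $\mu_r$ in $[7n^{-2\eta},n^{-\eta}]$. Relabel them $\mu_1>\dots>\mu_J$, and relabel their eigenfunctions accordingly. We will also choose $t_j\in[\mu_j/2,\mu_j]$ such that some $\gamma_j\in\Gamma$ is within $1/n$ of $at_j/2$. Define
$$
h=\frac\beta{\sqrt J}\sum_{i=1}^J\sqrt{\mu_i}\,\phi_i,\qquad b_j=h-V_{at_j/2}h=\alpha_j\sum_{i=1}^JG_{ij}\phi_i,
$$
where
$$
G_{ij}=\frac{2\sqrt{\mu_it_j}}{\mu_i+t_j},\qquad\alpha_j=\frac\beta2\sqrt{\frac{t_j}J}\ge n^{-1/4-2\eta}.
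$$
Note that $\|b_j\|_{\mathcal H}\le\|h\|_{\mathcal H}=\beta$.

Every hypothesis below has the form $f_0=h+v$, with $v\in\operatorname{span}(\phi_1,\dots,\phi_J)$ and $\|v\|\le n^{-1/2+\eta}$. Hence $\|f_0\|_{\mathcal H}\le2\beta$. The external model $F$ will be centred, with $\|F\|_{\mathcal H}\le2\beta$. The operator $V_\gamma$ is an $L_2$ contraction whose derivative in $\gamma$ has norm at most $1/\gamma$. Lemma 9 therefore gives, with probability at least $1-3/n$,
$$
\max_j\|\hat f_{\gamma_j}-(h-b_j)\|\le n^{-1/2+3\eta},\qquad\|\tilde F-F\|\le n^{-3/4+\eta}.\tag{15}
$$

**The term $\log\log n$.** By (care) and interlacing, we can select $J\asymp\log n$ eigenvalues with $\mu_j/\mu_{j+1}\ge400$. Choose $t_j$ so that $at_j/2$ is a power of two. Then $0.94\le G_{jj}\le1$, and $G_{ij}\le2\sqrt2\cdot20^{-|i-j|}$ for $i\ne j$. Bounding row and column sums gives $\|G-I\|_{\rm op}\le0.36$.

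Take $F=h$ and $\epsilon=c_1\sqrt{(\log J)/n}$. The hypotheses $f^{(j)}=h-\epsilon b_j/\alpha_j$ satisfy the conditions of Lemma 10. Moreover,
$$
f^{(j)}=w_j(h-b_j)+(1-w_j)F,\qquad w_j=\epsilon/\alpha_j\le n^{-1/4+3\eta}.
$$
Round $w_j$ to a multiple of $1/n$. By (15), when $f_0=f^{(j)}$, some member of $\mathcal G_{\rm care}$ has error at most $Cn^{-3/4+6\eta}\le n^{-2/3}$. Since $1/3-3/n\ge1/4$, the claim follows.

**The term $\log^2n$.** Put $\Delta=\pi^2/(\eta\log n)$. By (stack) and interlacing, consecutive eigenvalues in our interval have logarithmic gaps $O(1/\log n)$. We can therefore select $J\asymp\log^2n$ of them with $\log(\mu_j/\mu_{j+1})\ge\Delta$.

Take $t_j=\mu_j$. Then $G$ is the Gram matrix in $L_2(0,\infty)$ of the functions $\sqrt{2\mu_j}e^{-\mu_jx}$, so it is positive definite. Cauchy's determinant formula gives
$$
(G^{-1})_{jj}=\prod_{i\ne j}\Big(\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big)^2\le\prod_{l\ge1}\coth^4\frac{l\Delta}2\le\exp\Big(\frac4\Delta\int_0^\infty\log\coth\frac x2\,dx\Big)=e^{\pi^2/\Delta}=n^\eta.
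$$
Hence $\|G^{-1}\|_{\rm op}\le Jn^\eta$.

Use the hypotheses (14), with $\epsilon=c\sqrt{J/n}$. Each can be written as $h+\sum_jx_jb_j$, where
$$
|x_j|\le Jn^\eta\epsilon/\alpha_j\le\frac\tau{4J},\qquad\tau=n^{-1/4+4\eta}.
$$
Take $F=h+(\tau/J)\sum_jb_j$, and define
$$
w_0=\frac{1+\sum_jx_j}{1+\tau},\qquad w_j=\frac{w_0\tau}J-x_j\quad(1\le j\le J).
$$
Since $w_0\in[1/2,1]$, these weights are positive. They sum to one, satisfy $\sum_{j\ge1}w_j\le2\tau$, and give
$$
w_0F+\sum_{j\ge1}w_j(h-b_j)=h+\sum_jx_jb_j.
$$
By (15), the member $w_0\tilde F+\sum_{j\ge1}w_j\hat f_{\gamma_j}$ of $\mathcal G_{\rm stack}$ has error at most $3n^{-3/4+7\eta}\le n^{-2/3}$. Lemma 10 completes the proof. ∎

### A.6 Proof of Theorem 3

Here $d_\gamma\asymp H_{2,\gamma}\asymp H_{\infty,\gamma}\asymp\gamma^{-1/2}$, and (G) holds with $s^2=\log n$ for large $n$. Constants may now depend on $b$. Put $\lambda=n^{-1+b/10}$ and $\mathcal L=\log\log n$. Steps 1–3 hold uniformly in $\gamma\in\Gamma$, on an event of the training sample whose probability tends to one.

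*Step 1: normalising the errors.* By (6), $\|A_n-A\|_{\lambda,\rm op}=O(n^{-c})$. By Lemma 4, $\|g_\gamma\|_\infty=O(n^{-c})$ and
$$
\lambda\|g_\gamma\|_{\mathcal H}^2+P_X(g_\gamma)^2=o(d_\gamma/n).
$$
Thus $A_n(g_\gamma,g_\gamma)\le C\|g_\gamma\|^2+o(d_\gamma/n)$. Lemma 8 with $d_0=d_{\gamma^+}$ then gives $\|g_\gamma\|^2\ge cd_\gamma/n$.

Put $\sigma_\gamma^2=A(g_\gamma,g_\gamma)$ and $u_\gamma=g_\gamma/\sigma_\gamma$. By (4) and Lemma 4(a),
$$
cd_\gamma/n\le\sigma_\gamma^2\le C,\qquad\|g_\gamma\|_\lambda^2+A_n(g_\gamma,g_\gamma)+\|\zeta_n\|_{\gamma,\rm op}^2\le C\sigma_\gamma^2.\tag{16}
$$
In particular, $\|u_\gamma\|_\lambda\le C$ and $\|u_\gamma\|_\infty\le Cn^{1/4}$.

*Step 2: covering the directions.* Divide $\Gamma$ into $O(\log n)$ shells of the form $\{\gamma:r/2<\sigma_\gamma\le r\}$. By Lemma 7 and (16), $\ell_n(\hat f_\gamma)$ varies by at most $Cr^2$ on a shell. For $\epsilon\in(0,1]$, bins of length $c\epsilon^2r^2$ split the shell into at most $C/\epsilon^2$ cells. Within a cell, Lemma 7 makes $\|g_\gamma-g_{\gamma'}\|_\lambda$ at most a small multiple of $\epsilon r$, so $\|u_\gamma-u_{\gamma'}\|_\lambda\le\epsilon$.

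*Step 3: nearly orthogonal directions.* For $\gamma\le n^{-2/3}$, Lemma 4(c) and (16) give
$$
\sigma_\gamma^2\asymp\gamma^{-1/2}/n,\qquad\|u_\gamma\|_\gamma\le C,\qquad\sqrt\gamma\|\hat f_\gamma\|_{\mathcal H}\le C\sigma_\gamma.
$$
Let $\gamma<\gamma'\le n^{-2/3}$. Stationarity of $\hat f_\gamma$ in the direction $u_{\gamma'}-P_n(u_{\gamma'})$ gives $|D\ell_n(\hat f_\gamma)(u_{\gamma'})|\le C\sigma_\gamma(\gamma/\gamma')^{1/2}$. Also, $|\zeta_n(u_{\gamma'})|\le C\sigma_{\gamma'}\le C\sigma_\gamma(\gamma/\gamma')^{1/4}$. By (2) and Step 1,
$$
|A(u_\gamma,u_{\gamma'})|\le C(\gamma/\gamma')^{1/4}+O(n^{-c}).
$$
Fix $\epsilon\in(0,1/2)$, and take powers of two in $[n^{-9/10},n^{-2/3}]$ with a sufficiently large common ratio. We obtain $J\asymp\log n$ directions whose Gram matrix under $A$ is at least $(1-\epsilon)I$.

*Step 4: the largest validation score.* Condition on the training data, and define
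$$
Y_\gamma=-\sqrt n\,D\tilde\ell_n(f_0)(u_\gamma),\qquad\bar Y_\gamma=n^{-1/2}\sum_{i>n}\chi_i(u_\gamma).
$$
Summing (11) over an orthonormal basis for $\|\cdot\|_\lambda$ gives $\mathbb E(n\|\varrho_n\|_{\lambda,\rm op}^2\mathbb 1_\Omega)\le CH_{2,\lambda}/n\to0$. Applied to the validation sample, this shows that $\max_\gamma|Y_\gamma-\bar Y_\gamma|=o_P(1)$.

Each $\chi_i(u_\gamma)$ has unit variance and is bounded by $Cn^{1/4}$. Take one representative from each of the $O(\epsilon^{-2}\log n)$ cells of Step 2. By Bernstein's inequality, the maximum of $\bar Y_\gamma$ over these representatives is at most $(1+\epsilon)\sqrt{2\mathcal L}$, with probability tending to one.

Bernstein's inequality also gives, with probability at least $1-2e^{-t^2}$,
$$
|\bar Y_\gamma-\bar Y_{\gamma'}|\le C(t+t^2n^{-1/4})\|u_\gamma-u_{\gamma'}\|_\lambda.
$$
Each cell has diameter at most $\epsilon$, and covering number at most $C/\delta^2$ at scale $\delta\le1$. Apply (8) with $t^2=2\mathcal L$ and take a union bound. With probability tending to one, the oscillation on every cell is at most $C+C\epsilon\sqrt{\mathcal L}$.

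For a lower bound, use the $J$ directions of Step 3. Bentkus (2003) bounds the normal approximation error over convex sets by $CJ^{1/4}\mathbb E|W|^3/\sqrt n$, for a normalised sum of $n$ independent copies of a centred isotropic vector $W\in\mathbb R^J$. Here the bound is $O(J^{7/4}n^{-1/4})=o(1)$. The approximating Gaussian vector is $\sqrt{1-\epsilon}\,Z+Z'$, where $Z$ is standard and $Z'$ is independent of $Z$, with coordinate variances $\epsilon$. Evaluating at the largest coordinate of $Z$ shows that the maximum exceeds $(1-\epsilon)\sqrt{2\mathcal L}$ with probability tending to one.

Since $\epsilon$ is arbitrary, $Y^*=\max_\gamma Y_\gamma=\{1+o_P(1)\}\sqrt{2\mathcal L}$.

*Step 5: the minimiser.* Up to an additive constant, each candidate has the form $f=f_0+xu_\gamma/\sqrt n$, with $x=(1-\theta)\sqrt n\sigma_\gamma$. By (16), the available values of $x$ cover $[0,\log n]$ with mesh $O(n^{-1/2})$. Use (1), and (6) at $\lambda$ for the validation sample. Uniformly over $\gamma$ and $x\le\log n$, they give
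$$
n\{\tilde\ell_n(f)-\tilde\ell_n(f_0)\}=-xY_\gamma+\{1+o_P(1)\}x^2/2,
$$
$$
n\{\ell_\star(f)-\ell_\star(f_0)\}=\{1+o(1)\}x^2/2.
$$

The candidate with $\theta=1$ has error $O_P(n^{-1/2})$. Since $x^2=nA(f-f_0,f-f_0)$, Theorem 1 and (4) show that the selected value $\check x$ is $O_P(\sqrt{\mathcal L})$, so both expansions apply to it. Comparing it with the grid value nearest $Y^*$ in the best direction yields
$$
-\check xY^*+\{1-o_P(1)\}\check x^2/2\le-\{1-o_P(1)\}(Y^*)^2/2.
$$
Thus $\check x/Y^*\to1$ in probability, and $n\{\ell_\star(\check f_{\rm care})-\ell_\star(f_0)\}=\{1+o_P(1)\}\mathcal L$. ∎
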